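# Consensus Clustering from a Few Good Basic Partitionings: Purity Guarantees with an Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consensus clustering is used in the hope that a few good inputs will outweigh many poor ones. Wu et al. observed this behavior in K-means-based Consensus Clustering (KCC) and stated it as a conjecture. We prove a worst-case version, for a consensus that may have more clusters than its inputs. Suppose the inputs divide $n$ objects into $K$ clusters on average, and let $\alpha,\varepsilon\in(0,1]$. Every optimum of the entropy KCC objective with a suitable entropy penalty has at most $1+K^{(1+\varepsilon)/\alpha}\ln n$ clusters. For all ground truths simultaneously, its entropy loss is at most $1+1/\varepsilon$ times the average loss of the best $\alpha$-fraction of the inputs. No exponent below $1/\alpha$ is possible. For two-class truths, we give a necessary and sufficient condition for a label-symmetric utility function to admit a constant-factor guarantee of this kind. For squared loss, which includes the category utility, a randomized polynomial-time algorithm attains the same exponent with factor $O(1/\varepsilon)$. These purity guarantees extend to incomplete basic partitionings.

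**Index Terms**—Consensus Clustering, K-means, Utility Function, Robustness, Shearer's Inequality

## 1 Introduction

Consensus clustering combines several basic partitionings of a data set into one, using only their labels [2], [3]. Wu, Liu, Xiong, Cao and Chen [1] identified a family of utility functions for which this task becomes a K-means problem, and called the resulting method KCC. In their experiments, deleting a handful of good basic partitionings ruined the consensus, while deleting poor ones barely changed it. They conjectured that quality is governed mainly by the few good inputs, with diversity as a second factor [1, Section 6.4.2].

The conjecture concerns the purpose of an ensemble. A user cares about an unknown ground truth, and agreement with the inputs is only a surrogate for it. Yet the algorithm cannot tell which inputs are good. They may be a small minority, they may differ from one true class to the next, and the remaining inputs may agree on something else.

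This paper determines the price of following the good inputs anyway. We measure quality by purity, that is, by how well the clusters predict the truth. Several unrelated truths can each be supported by an $\alpha$-fraction of the ensemble, so the price is paid in the number of clusters. Our contributions are as follows.

First, we replace the fixed number of clusters in the entropy KCC objective by an entropy penalty. Every optimum then has at most $1+K^{(1+\varepsilon)/\alpha}\ln n$ clusters, and its entropy loss is within a factor $1+1/\varepsilon$ of the best $\alpha$-fraction of the ensemble, for every truth. Nothing is assumed about the other inputs, and the exponent $1/\alpha$ is optimal. For complete ensembles whose members are nearly independent given the truth, we also bound how much the optimum splits the true classes.

Second, we characterize the label-symmetric utility functions for which a constant factor is possible on two-class truths, with a number of clusters polynomial in $K$ and $\ln n$. The impurity $\psi$ of the utility must satisfy $\psi(s^2)=O(s\,\psi(s))$. All four utilities in [1, Table 3] qualify, and one partitioning serves all qualifying utilities at once.

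Third, for squared loss, we give a randomized polynomial-time algorithm with the same exponent. Its basic update is a soft form of the entropy KCC iteration. For this loss we also show, without an efficient algorithm, that $(K+1)^{O(1/\alpha)}$ clusters suffice however large $n$ is. We do not give a polynomial-time algorithm for the entropy guarantee.

**Overview.** Section 2 reviews related work, and Section 3 defines the problem. Section 4 analyzes the penalized objective, Section 5 characterizes the utility functions, and Section 6 treats squared loss. Section 7 covers missing labels, and Section 8 concludes.

## 2 Related Work

Theoretical studies of consensus clustering fall roughly into two groups.

The first group approximates a given measure of disagreement with the inputs [4], [5], [6]. When that measure is a metric, such as the variation of information [7], the triangle inequality shows that a median is close to any truth that a clear majority of the inputs is close to. This argument says nothing about a minority.

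The second group proves convergence to the truth under probabilistic assumptions. Examples are the analysis of Topchy et al. [8] and Jain's jury theorem [9]. Our inputs are arbitrary. Our setting is closer to list clustering [10] and list-decodable learning [11], with a common approximate refinement in place of a list. We know of no earlier multiplicative guarantee against the best fraction of an arbitrary ensemble.

Several of our tools have predecessors. The zero-loss case of our size bound is essentially the Loomis–Whitney–Shearer inequality [12], [13], and our results can be read as error-tolerant forms of it. The penalized objective is a deterministic information bottleneck [14] with several relevance variables, and it is related to the Gray–Wyner problem [15]. Spending entropy to split a distribution into well-behaved pieces appears in the work of Göös, Pitassi and Watson [16], Austin [17] and Eldan [18]. Our algorithm combines a Blahut–Arimoto update [19] with the instability test of deterministic annealing [20]. The link between that test and maximal correlation is explained in [21]. The rounding step is a standard use of the matrix Chernoff bound [22].

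## 3 Preliminaries and Problem Definition

### 3.1 Ensembles

Let $\mathcal X$ be a set of $n$ objects. Logarithms are natural unless a base is shown. We write $H$ for entropy, $h$ for binary entropy and $D$ for KL-divergence. A partitioning is also regarded as the label of a uniformly random object.

A *complete ensemble* consists of partitionings $\pi_1,\dots,\pi_r$ of $\mathcal X$ with positive weights $w_i$ summing to one. List all their clusters, with multiplicity, and give a cluster $S$ of $\pi_i$ the weight $w_S=w_i$. Then

$$\sum_{S\ni x}w_S=1\quad\text{for all }x,\qquad \sum_S w_S=K, \tag{1}$$

where $K$ is the average number of clusters. We call any finite, positively weighted family of subsets satisfying (1) a *cluster system*. Results hold for all cluster systems unless stated otherwise.

For a distribution $\nu$ on $\mathcal X$, let

$$G(\nu)=\sum_S w_S\,\nu(S)\ln\frac1{\nu(S)}.$$

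The function $G$ is concave. The numbers $w_S\nu(S)$ sum to one, so Jensen's inequality gives

$$0\le G(\nu)\le\ln K. \tag{2}$$

### 3.2 Utility Functions and Losses

Let $y$ be a labeling of $\mathcal X$, and let $P_S$ be its label distribution in a set $S$. A KCC utility function [1] has the form $U_\mu(\pi,y)=\sum_{T\in\pi}\frac{|T|}{n}\mu(P_T)$ with $\mu$ convex. For label-symmetric $\mu$, the shortfall $n[U_\mu(y,y)-U_\mu(\pi,y)]$ is a sum of losses over the clusters of $\pi$. We use three kinds of loss.

- **Entropy loss.** For a labeling $y$, let $L_H(y;S)=|S|H(P_S)$. This corresponds to the entropy utility $U_H$.
- **Impurity loss.** For a class $A\subseteq\mathcal X$, let $L_\psi(A;S)=|S|\,\psi(|A\cap S|/|S|)$. An *impurity* $\psi$ is a nonzero continuous concave function on $[0,1]$ with $\psi(0)=0$ and $\psi(s)=\psi(1-s)$. On two-class truths, $U_\mu$ corresponds to $\psi(s)=\mu(1,0)-\mu(s,1-s)$.
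- **Squared loss.** For $y:\mathcal X\to\mathbb R$, let $L_2(y;S)=\sum_{x\in S}(y(x)-\bar y(S))^2$, where $\bar y(S)$ is the mean on $S$. Summing over class indicators gives the shortfall of the category utility $U_c$. Summing over features gives the K-means cost.

In each case, empty sets have loss zero, and we put $L(y\mid\pi)=\sum_{T\in\pi}L(y;T)$. Splitting a set cannot increase its loss:

$$\sum_{T\in\pi}L(y;S\cap T)\le L(y;S). \tag{3}$$

### 3.3 Problem Definition

Fix $\alpha\in(0,1]$. We compare the consensus with an oracle that knows the truth and keeps only an $\alpha$-portion of the ensemble.

**Definition 1:** An *$\alpha$-cover* is a family of numbers $0\le\theta_S\le w_S$ with $\sum_{S\ni x}\theta_S\ge\alpha$ for every $x$. The *benchmark* of a target $y$ is

$$B(y)=\min_\theta\ \frac1\alpha\sum_S\theta_S\,L(y;S),$$

where the minimum is over $\alpha$-covers. We write $B_H$, $B_\psi$ and $B_2$ for the three losses. A partitioning $\pi$ is *$C$-competitive* for a loss if $L(y\mid\pi)\le C\,B(y)$ for every target $y$.

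*Remark 1.* Let $I$ be any set of basic partitionings with total weight $w(I)\ge\alpha$. Putting $\theta_S=\alpha w_S/w(I)$ on their clusters shows that $B(y)$ is at most their weighted average loss. The benchmark can be much smaller, because it may combine clusters from different inputs. For example, $B(y)=0$ if each true class is isolated by an $\alpha$-fraction of the inputs, even if every input confuses most classes. A competitive consensus is then perfectly pure although no input is.

We ask how many clusters a competitive consensus needs, which utility functions allow one, and whether one can be found efficiently. Throughout, $\varepsilon\in(0,1]$ and

$$\lambda=\frac{\alpha}{1+\varepsilon},\qquad M=K^{1/\lambda}=K^{(1+\varepsilon)/\alpha}.$$

## 4 KCC with an Entropy Penalty

### 4.1 The Quality Factor

Let $u_T$ be the uniform distribution on $T$. For partitionings with any number of clusters, define

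$$J(\pi)=\sum_{T\in\pi}|T|\Big(\lambda\ln\frac n{|T|}+G(u_T)\Big).$$

For a complete ensemble, $J(\pi)/n=\lambda H(\pi)+\sum_iw_iH(\pi_i\mid\pi)$. Minimizing $J$ is therefore the same as maximizing $\sum_iw_iU_H(\pi,\pi_i)-\lambda H(\pi)$. Let $\pi^*$ be any minimizer. We first use its optimality against merging, and then against splitting.

**Lemma 1:** $H(\pi^*)\le\ln M$, and the $j$ largest clusters of $\pi^*$ miss at most $ne^{-j/M}$ objects. In particular, $\pi^*$ has at most $1+M\ln n$ clusters.

*Proof:* Order the clusters $T_1,T_2,\dots$ by decreasing size, and let $R_j=\bigcup_{l\ge j}T_l$. Merging the clusters in $R_j$ cannot lower $J$. By (2),

$$\lambda\sum_{l\ge j}|T_l|\ln\frac{|R_j|}{|T_l|}\le|R_j|\,G(u_{R_j})\le|R_j|\ln K.$$

The case $j=1$ is the entropy bound. The left side is at least $\lambda|R_j|\ln(|R_j|/|T_j|)$, so $|T_j|\ge|R_j|/M$. Hence $|R_{j+1}|\le ne^{-j/M}$. The last cluster is nonempty, which bounds the number of clusters. □

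**Lemma 2:** For every cluster $T$ of $\pi^*$, every labeling $y$ and every $\alpha$-cover $\theta$,

$$\sum_S\theta_S\,|S\cap T|\,D(P_{S\cap T}\,\|\,P_T)\le\lambda\,L_H(y;T). \tag{4}$$

*Proof:* Split $T$ into its label classes $T_c$. The penalty in $J$ rises by $\lambda L_H(y;T)$. The other term falls by

$$\sum_Sw_S\sum_c|S\cap T_c|\ln\frac{|S\cap T_c|\,/\,|S\cap T|}{|T_c|\,/\,|T|}=\sum_Sw_S|S\cap T|\,D(P_{S\cap T}\|P_T).$$

By optimality, the fall is at most the rise. Each summand is nonnegative, so $w_S$ may be replaced by $\theta_S$. □

**Theorem 1:** Every minimizer $\pi^*$ of $J$ has at most $1+K^{(1+\varepsilon)/\alpha}\ln n$ clusters and is $(1+1/\varepsilon)$-competitive for the entropy loss.

*Proof:* Lemma 1 gives the size. The left side of (4) equals

$$\sum_{x\in T}\Big(\sum_{S\ni x}\theta_S\Big)\ln\frac1{P_T(y(x))}-\sum_S\theta_SL_H(y;S\cap T).$$

The first sum is at least $\alpha L_H(y;T)$. Therefore

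$$(\alpha-\lambda)L_H(y;T)\le\sum_S\theta_SL_H(y;S\cap T).$$

Sum over $T$, apply (3), and note that $\alpha/(\alpha-\lambda)=1+1/\varepsilon$. □

*Remark 2.* The penalty cannot simply be replaced by a fixed number of clusters. Let $\mathcal X=\{0,1\}^r\cup\{\omega\}$, with equal weights $w_i$. Let $\pi_i$ split the cube by coordinate $i$ and isolate $\omega$. The class $\{\omega\}$ has benchmark zero, so a competitive consensus must isolate it.

Take a partitioning that does so and has at most $2^{r/2}$ clusters. Its largest cluster has at least $2^{r/2}$ objects, and hence a coordinate of entropy at least $(\ln2)/2$. Splitting along that coordinate lowers $n\sum_iw_iH(\pi_i\mid\pi)$ by at least $2^{r/2}\ln2/(2r)$. Merging $\omega$ into another cluster raises it by at most $\ln(en)$. For large $r$, the partitioning is thus not optimal for ordinary KCC.

The exponent in Theorem 1 cannot be improved.

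**Proposition 1:** Let $\alpha=m/d$ be rational and let $K=b^m$ for an integer $b\ge2$. There is a complete ensemble on $n=K^{1/\alpha}$ objects for which every $C$-competitive partitioning has $K^{1/\alpha}$ clusters. This holds for every finite $C$ and each of the three losses.

*Proof:* Let $\mathcal X=\{1,\dots,b\}^d$. For each of the $d$ cyclic intervals of $m$ coordinates, partition the objects by their values on that interval, with weight $1/d$. The class $\{x:x_j=v\}$ is a union of clusters in $m$ of these partitionings, so its benchmark is zero. A competitive partitioning must respect all these classes, and hence consists of singletons. □

Approximating $\alpha$ from above by rationals rules out every exponent below $1/\alpha$ for every $\alpha$, even with additional powers of $\ln n$.

### 4.2 The Diversity Factor

Purity does not prevent a true class from being split. No method can prevent this in general, since two unrelated truths may each make up half of the ensemble. We now show that any further splitting is bounded by the dependence among the inputs.

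For a complete ensemble, put $t=\lceil2/\lambda\rceil$. Let $(i_1,\dots,i_t)$ be any random tuple of indices in which each $i_l$ has distribution $(w_i)$. With equal weights and $r\ge t$, one may sample without replacement. Define

$$\mathrm{Dep}(y)=\mathbb E\Big[\sum_{l=1}^tH(\pi_{i_l}\mid y)-H(\pi_{i_1},\dots,\pi_{i_t}\mid y)\Big].$$

This is zero when the sampled inputs are independent given $y$.

**Theorem 2:** For a complete ensemble and every labeling $y$, the variation of information between $\pi^*$ and $y$ satisfies

$$H(y\mid\pi^*)+H(\pi^*\mid y)\le3\Big(1+\frac1\varepsilon\Big)\frac{B_H(y)}n+\mathrm{Dep}(y).$$

*Proof:* The inequality $J(\pi^*)\le J(y)$ gives

$$\lambda\big[H(\pi^*\mid y)-H(y\mid\pi^*)\big]\le\sum_iw_i\big[H(\pi_i\mid y)-H(\pi_i\mid\pi^*)\big]\le\sum_iw_iI(\pi^*;\pi_i\mid y).$$

Subadditivity of entropy conditional on $(y,\pi^*)$ gives

$$t\sum_iw_iI(\pi^*;\pi_i\mid y)\le\mathrm{Dep}(y)+\mathbb E\,I(\pi^*;\pi_{i_1},\dots,\pi_{i_t}\mid y)\le\mathrm{Dep}(y)+H(\pi^*\mid y).$$

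Since $1/t\le\lambda/2$, we obtain $H(\pi^*\mid y)\le2H(y\mid\pi^*)+\mathrm{Dep}(y)$. Now apply Theorem 1. □

*Remark 3.* The two terms separate the two factors discussed in [1]. The first depends only on the best part of the ensemble. The remaining inputs enter only through their mutual dependence, however inaccurate they are.

## 5 Utility Functions That Admit a Competitive Consensus

For an impurity $\psi$, let $\ell(s)=\psi(s)/s$. By concavity, $\ell$ is nonincreasing on $(0,1]$, and $\psi$ is positive and nondecreasing on $(0,1/2]$.

**Theorem 3:** For an impurity $\psi$, the following are equivalent.

(a) There is a constant $\Lambda$ such that $\ell(s^2)\le\Lambda\,\ell(s)$ for all $s\in(0,1/2]$.

(b) For every $\varepsilon\in(0,1]$ there is $C=C(\psi,\varepsilon)$ such that, for every $\alpha$ and every cluster system, each minimizer of $J$ is $C$-competitive for $L_\psi$.

(c) For some $\alpha\in(0,1)$ and some constants $C,c>0$, every complete ensemble with $K\ge2$ and $n\ge3$ has a $C$-competitive partitioning for $L_\psi$ with at most $(K\ln n)^c$ clusters.

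*Proof:* Lemma 1 shows that (b) implies (c).

**(a) implies (b).** Fix a class $A$, an $\alpha$-cover $\theta$ and a cluster $T$ of $\pi^*$. Let $s$ be the density of $A$ in $T$. Pure clusters have no loss, so by symmetry we may assume $0<s\le1/2$. Let $m_S=|S\cap T|$ and let $q_S$ be the density of $A$ in $S\cap T$. Put $\delta=\varepsilon/4$ and

$$E(q)=q\ln\frac1s+(1-q)\ln\frac1{1-s}.$$

Lemma 2 and the covering condition give, respectively,

$$\sum_S\theta_Sm_S\big(E(q_S)-h(q_S)\big)\le\lambda|T|h(s),\qquad\sum_S\theta_Sm_SE(q_S)\ge\alpha|T|h(s).$$

Since $(1-\delta)\alpha-\lambda\ge\delta\alpha$, it follows that

$$\sum_S\theta_Sm_S\big(h(q_S)-\delta E(q_S)\big)\ge\delta\alpha|T|h(s). \tag{5}$$

We bound the positive terms of (5). Suppose $h(q)>\delta E(q)$, and let $u=\min(q,1-q)$. We have

$$h(q)\le u\ln(e/u)\le2\sqrt u,\qquad E(q)\ge\max\{s,\ u\ln(1/s)\}.$$

These inequalities confine $u$ from both sides. First, $u\ge(\delta s/2)^2$. Hence $h(q)\le c_\delta\,u\ln(1/s)$, where $c_\delta=2+(1+2\ln(2/\delta))/\ln2$.

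Second, $s^\delta>u/e\ge u^3$. With $k=\lceil\log_2(3/\delta)\rceil$ we get $s\ge u^{2^k}$, and so $\ell(s)\le\Lambda^k\ell(u)$ by (a). Since $\psi(q)=u\,\ell(u)$,

$$h(q)\le c_\delta\Lambda^k\,\psi(q)\frac{\ln(1/s)}{\ell(s)}\le c_\delta\Lambda^k\,\psi(q)\frac{h(s)}{\psi(s)}.$$

Substituting into (5) yields

$$L_\psi(A;T)\le\frac{c_\delta\Lambda^k}{\delta}\cdot\frac1\alpha\sum_S\theta_SL_\psi(A;S\cap T).$$

Summing over $T$ and using (3) proves (b).

**(c) implies (a).** Fix integers $k\ge4c$ and $m\ge2$ with $m/(m+k)\ge\alpha$, and put $r=m+k$. Let $b>0$ be small and let $K=\lceil b^{-2}\rceil$. Take $\mathcal X=\{1,\dots,K\}^r$, with the coordinates as equally weighted basic partitionings. For small $b$, the partitioning $\pi$ supplied by (c) has at most $K^{2c}$ clusters.

Let $x$ lie in the cluster $T$ of $\pi$. Call a nonempty set $F$ of coordinates *heavy for $x$* if more than a $b^{|F|}$ fraction of $T$ agrees with $x$ on $F$. Given $T$ and $F$, at most $b^{-|F|}\le K^{|F|/2}$ patterns on $F$ can be heavy.

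Fix a family of disjoint coordinate sets whose union has more than $k$ elements. At most $K^{r-(k+1)/2}$ objects of $T$ have all these sets heavy. There are at most $(r+1)^r$ such families. Summing over families and clusters, the fraction of objects having such a heavy family is at most $(r+1)^rK^{-1/2}$. This is below $1/2$ for small $b$.

For any other object, the union of a maximal disjoint family of heavy sets has at most $k$ elements and meets every heavy set. So some $m$ coordinates contain no heavy set for that object. By the pigeonhole principle, one set $I$ of $m$ coordinates has this property for at least $n/2^{r+1}$ objects. Call these objects *spread*.

For each $i\in I$, form $Z_i\subseteq\{1,\dots,K\}$ by keeping each value independently with probability $b$. Let

$$A=\{x:x_i\in Z_i\text{ for all }i\in I\},\qquad\sigma=b^m.$$

Let $x$ be spread, and condition on $x\in A$. An object whose agreement set with $x$ inside $I$ is $F$ belongs to $A$ with probability $b^{m-|F|}$. The expected density of $A$ in the cluster of $x$ is therefore at most $\sum_{F\subseteq I}b^{m-|F|}b^{|F|}=2^m\sigma$. With probability at least $1/2$, that density is at most $2^{m+1}\sigma$, which is at most $1/2$ for small $b$.

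The loss $L_\psi(A\mid\pi)$ is the sum, over $x\in A$, of $\ell$ evaluated at the density of $A$ in the cluster of $x$. Hence

$$\mathbb E\,L_\psi(A\mid\pi)\ge\frac{n\sigma}{2^{r+2}}\,\ell(2^{m+1}\sigma)\ge\frac{n\sigma}{2^{r+m+3}}\,\ell(b^m).$$

For $i\in I$, Jensen's inequality gives

$$\mathbb E\,L_\psi(A\mid\pi_i)\le nb\,\psi(b^{m-1})=n\sigma\,\ell(b^{m-1}).$$

By Remark 1, the same bound holds for $\mathbb E\,B_\psi(A)$. Competitiveness now implies $\ell(b^m)\le2^{r+m+3}C\,\ell(b^{m-1})$ for all small $b$.

Equivalently, $\ell(s^{m/(m-1)})\le C'\ell(s)$ for all small $s$. Applying this $m$ times proves (a) for small $s$, because $(m/(m-1))^m\ge2$. Continuity and positivity cover the rest of $(0,1/2]$. □

*Example.* For the utilities $U_c$, $U_{\cos}$ and $U_{L_p}$ ($p>1$) of [1], the function $\ell$ lies between positive constants on $(0,1/2]$. For $U_H$, it lies between $\ln(1/s)$ and $\ln(e/s)$. All four satisfy (a). The impurity $\sqrt{s(1-s)}$ also defines a KCC utility, but it violates (a).

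*Remark 4.* For these four utilities, the guarantee extends to any number of true classes. Theorem 1 covers $U_H$. The loss of $U_c$ is a sum of impurity losses over the classes, and each class may use its own cover. Finally, both $1-\|P\|_p$ and $1-\|P\|_2^2$ are within constant factors, depending only on $p$, of $1-\max_jP_j$. This reduces $U_{L_p}$ and $U_{\cos}$ to $U_c$.

## 6 Competitive Consensus for Squared Loss

The preceding results use a global minimizer of $J$. For squared loss, a local condition that can be tested by an eigenvalue computation is enough. Running times count real arithmetic operations, elementary functions and symmetric eigendecompositions.

### 6.1 Finding One Soft Cluster

The procedure below increases $f(\nu)=\lambda H(\nu)-G(\nu)$ over distributions on a set $R$. Put $\delta=(10n(1+\ln M))^{-2}$ and $\tau=\sqrt{\varepsilon\delta}/2$.

> **Procedure SoftCluster($R$).** Start with $\nu=u_R$. Repeatedly apply the first applicable step, and return $\nu$ when none applies.
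>
> 1. *Delete.* If $0<\nu(x)<\delta$ for some $x$, set $\nu(x)=0$ and renormalize.
> 2. *Update.* Let $g(x)=\prod_{S\ni x}\nu(S)^{w_S/\lambda}$ on the support of $\nu$, let $g=0$ elsewhere, and let $Z=\sum_xg(x)$. If $\nu(x)>2g(x)/Z$ for some $x$, replace $\nu$ by $g/Z$.
> 3. *Tilt.* Suppose some $v$ with $\mathbb E_\nu v=0$ and $\mathbb E_\nu v^2=1$ satisfies
> $$\sum_Sw_S\,\nu(S)\,\mathbb E_\nu[v\mid S]^2>(1+\varepsilon/2)\lambda.$$
> Replace $\nu$ by whichever of $\nu\cdot(1\pm\tau v)$ has the larger value of $f$.

For a complete ensemble, $-\lambda\ln g(x)$ is exactly the KL point-to-centroid distance of [1], measured to the $\nu$-weighted centroid. Step 2 is thus a soft KCC iteration.

Given $y:\mathcal X\to\mathbb R$, take an $\alpha$-cover $\theta$ attaining $B_2(y)$, and define

$$e_y(x)=\frac1\alpha\sum_{S\ni x}\theta_S\,(y(x)-\bar y(S))^2,\qquad\text{so that}\quad\sum_xe_y(x)=B_2(y).$$

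**Lemma 3:** For nonempty $R$, SoftCluster stops after a number of steps polynomial in $n$, $1/\varepsilon$ and $\ln M$. Its output satisfies $\max_x\nu(x)\le4M/|R|$ and, for every $y$,

$$\mathrm{Var}_\nu(y)\le2(1+1/\varepsilon)\,\mathbb E_\nu e_y. \tag{6}$$

*Proof:* Initially $f\ge\lambda\ln(|R|/M)$, and always $f\le\lambda\ln n$. We examine the three steps.

A deletion lowers $H$ by at most $h(\delta)$. By concavity and (2), it raises $G$ by at most $\delta\ln K$. The support never grows, so there are at most $n$ deletions. Together they lower $f$ by at most $\lambda n(h(\delta)+\delta\ln M)\le\lambda\ln2$.

For an update, let $\nu'$ be any distribution on the support of $\nu$. Apply Gibbs' inequality to the probability vectors $(w_S\nu'(S))_S$ and $(w_S\nu(S))_S$. This gives $-G(\nu')\ge\lambda\sum_x\nu'(x)\ln g(x)$, that is,

$$f(\nu')\ge\lambda\ln Z-\lambda D(\nu'\|g/Z),$$

with equality at $\nu'=\nu$. Consequently,

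$$f(g/Z)\ge\lambda\ln Z=f(\nu)+\lambda D(\nu\|g/Z). \tag{7}$$

When an update is made, $\nu$ and $g/Z$ differ by at least $\delta/2$ at some object. By Pinsker's inequality, $f$ rises by at least $\lambda\delta^2/2$.

For a tilt, let $\varphi(u)=\frac12[(1+u)\ln(1+u)+(1-u)\ln(1-u)]$. Its power series shows that $u^2/2\le\varphi(u)\le u^2(1+u^2)/2$ for $|u|\le1$. On the support of $\nu$ we have $v^2\le1/\delta$, and so $\tau^2v^2\le\varepsilon/4$. The average gain in $f$ over the two signs is

$$\sum_Sw_S\nu(S)\,\varphi\big(\tau\,\mathbb E_\nu[v\mid S]\big)-\lambda\,\mathbb E_\nu\varphi(\tau v)\ge\frac{\tau^2}2\cdot\frac{\lambda\varepsilon}4=\frac{\lambda\varepsilon^2\delta}{32}.$$

These estimates bound the number of steps.

At termination, $f(\nu)\ge\lambda\ln(|R|/(2M))$. Since $g\le1$ and no update applies, (7) gives $\nu(x)\le2/Z\le2e^{-f(\nu)/\lambda}\le4M/|R|$.

To prove (6), shift $y$ so that $\mathbb E_\nu y=0$. The $\nu$-mean of each $S$ minimizes its $\nu$-weighted squared error. Since no tilt applies,

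$$\alpha\,\mathbb E_\nu e_y\ge\sum_S\theta_S\,\nu(S)\big(\mathbb E_\nu[y^2\mid S]-\mathbb E_\nu[y\mid S]^2\big)\ge\big(\alpha-(1+\varepsilon/2)\lambda\big)\mathrm{Var}_\nu(y).$$

The last coefficient is $\alpha\varepsilon/(2(1+\varepsilon))$, which proves (6). □

### 6.2 From Soft Clusters to a Partitioning

We use the following consequence of [22, Theorem 1.1]. Let $Y_l$ be independent positive semidefinite random matrices of order at most $d$, with $\|Y_l\|\le\rho$ and $\|\sum_l\mathbb EY_l\|\le\mu$. For $t\ge\mu$,

$$\Pr\Big[\big\|\textstyle\sum_lY_l\big\|\ge t\Big]\le d\,(e\mu/t)^{t/\rho}. \tag{8}$$

Quadratic forms are identified with their matrices, and $Q^+$ denotes the pseudoinverse.

**Lemma 4:** Let $Q_l$ be independent random positive semidefinite forms on a space of dimension at most $d$. Suppose that $\sum_l\mathbb EQ_l\preceq Q$ and that $\mathbb E\operatorname{tr}(Q^+Q_l)\le1/\ln(2d)$ for all $l$. Condition each $Q_l$ on $\operatorname{tr}(Q^+Q_l)\le2/\ln(2d)$. Then $\sum_lQ_l\preceq8Q$ with probability at least $1/2$.

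*Proof:* Almost surely, every $Q_l$ vanishes on the kernel of $Q$. After a change of basis we may therefore assume that $Q$ is the identity. Each conditioning event has probability at least $1/2$, so conditioning at most doubles each expectation. Apply (8) with $\mu=2$, $t=8$ and $\rho=2/\ln(2d)$, and use $(e/4)^4<1/e$. □

A *soft clustering* consists of nonzero functions $a_1,\dots,a_N\ge0$ with $\sum_la_l(x)=1$ for all $x$. Let $m_l(y)$ be the $a_l$-weighted mean of $y$. The loss of the soft clustering is

$$Q(y)=\sum_l\sum_xa_l(x)\,(y(x)-m_l(y))^2.$$

**Lemma 5:** From a soft clustering one can compute, in expected polynomial time, a partitioning $\pi$ with at most $N(1+\ln2N)$ clusters such that $L_2(y\mid\pi)\le9Q(y)$ for every $y$.

*Proof:* Let $W$ be the span of the $a_l$. Write $y=y'+y''$ with $y'\in W$ and $y''\perp W$. Since $Q(y)=\|y\|^2-\sum_l\langle a_l,y\rangle^2/\|a_l\|_1$, we have $Q(y)=Q(y')+\|y''\|^2$.

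Give each object $x$ an independent label $l(x)$ with probabilities $a_l(x)$. Let $Q_x$ be the form $(y(x)-m_{l(x)}(y))^2$ on $W$. The expectations of these forms sum to $Q$ on $W$. So, working on $W$, the numbers $\mathbb E\operatorname{tr}(Q^+Q_x)$ sum to at most $N$.

Make a singleton of every object for which this number exceeds $1/\ln(2N)$. There are at most $N\ln2N$ such objects. Sample the other labels as in Lemma 4, repeating until its conclusion holds, and group these objects by label. Then $L_2(y'\mid\pi)\le8Q(y')$. The function $L_2(\cdot\mid\pi)^{1/2}$ is a seminorm bounded by the Euclidean norm, and so

$$L_2(y\mid\pi)\le\big(\sqrt{8Q(y')}+\|y''\|\big)^2\le9Q(y).\qquad\square$$

**Theorem 4:** Let $N=16M(1+\log_2n)$. A randomized algorithm, given only the cluster system, $\alpha$ and $\varepsilon$, returns a partitioning with at most $N(1+\ln2N)$ clusters that is $36(1+1/\varepsilon)$-competitive for squared loss. Its expected running time is polynomial in $n$, $1/\varepsilon$ and the number of sets in the system.

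*Proof:* If $M\ge n$, return singletons. Otherwise, maintain a coverage $c(x)$, initially zero. While $R=\{x:c(x)<1\}$ is nonempty, compute $\nu=\mathrm{SoftCluster}(R)$, record $a=|R|\,\nu/(4M)$, and add $a$ to $c$. Lemma 3 gives $a\le1$, so $c$ always stays below $2$.

Suppose $|R|=n_0$ at some point. Until $|R|$ has halved, each round adds at least $n_0/(8M)$ to the total coverage of these $n_0$ objects. This can happen at most $16M$ times. There are therefore at most $N$ rounds, and at the end $1\le c<2$.

The functions $a/c$ form a soft clustering. Since $a/c\le a$, inequality (6) bounds its loss by

$$Q(y)\le2(1+1/\varepsilon)\sum_xc(x)\,e_y(x)\le4(1+1/\varepsilon)B_2(y).$$

Lemma 5 completes the proof. □

*Remark 5.* The algorithm never sees any features. Nevertheless, for any features $y_1,\dots,y_q$, its K-means cost is at most $36(1+1/\varepsilon)\sum_jB_2(y_j)$, where each feature is compared with the inputs that suit it best. By Remark 4, the algorithm also gives constant factors for $U_c$, $U_{\cos}$ and $U_{L_p}$.

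### 6.3 Removing the Dependence on the Number of Objects

We first treat a fixed list of features, starting from the filtering idea of [23].

**Lemma 6:** Let $N_0=32K^{2/\alpha}\lceil2K^2/\alpha^2\rceil$. For any real functions $y_1,\dots,y_q$, there is a partitioning $\pi$ with at most $N_0$ clusters such that $\sum_jL_2(y_j\mid\pi)\le64\sum_jB_2(y_j)$.

*Proof:* Put $Y=(y_1,\dots,y_q)$ and $e=\sum_je_{y_j}$. Scan the objects in nondecreasing order of $e$. Keep $x$ as a center if $\|Y(x)-Y(z)\|^2>64\,e(x)$ for every earlier center $z$. Assigning each object to its nearest center gives the required cost.

It remains to count the centers, and we may assume that there are at least two. Distinct centers satisfy

$$\|Y(x)-Y(z)\|^2>64\max\{e(x),e(z)\}. \tag{9}$$

Let $R_k$ be the set of centers whose nearest other center is at a distance in $[2^k,2^{k+1})$.

*Each $R_k$ has fewer than $8K^{2/\alpha}$ elements.* Otherwise, Lemma 3 with $\varepsilon=1$ gives a distribution $\nu$ on $R_k$ with $\max\nu\le1/2$. Two independent samples from $\nu$ then differ with probability at least $1/2$, so $\sum_j\mathrm{Var}_\nu(y_j)\ge4^k/4$. But (6) and (9) bound this sum by $4\,\mathbb E_\nu e<4^k/4$.

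*Fewer than $4m$ of the sets $R_k$ are nonempty, where $m=\lceil2K^2/\alpha^2\rceil$.* Otherwise, $m$ nonempty sets have indices congruent modulo four. Choose centers $x_1,\dots,x_m$ from them in increasing order of index. Let $x_t'$ be the center nearest to $x_t$, and put $v_t=Y(x_t)-Y(x_t')$. Then $\|v_t\|^2\ge64\|v_{t-1}\|^2$.

Say that a pair $(S,S')$ of sets in the system *occurs at $t$* if $x_t\in S$ and $x_t'\in S'$. Give this pair the weight $w_Sw_{S'}$. All pairs together have weight $K^2$. So for some $t$, the pairs that first occur at $t$ have total weight at most $\alpha^2/2$.

Fix this $t$ and a feature $j$, with optimal cover $\theta$. Independently sample $S\ni x_t$ and $S'\ni x_t'$ with probabilities proportional to $\theta$. A set $S$ is chosen with probability at most $\theta_S/\alpha\le w_S/\alpha$. Hence, with probability at least $1/2$, the sampled pair also occurs at some $s<t$. In that event,

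$$v_{t,j}=[y_j(x_t)-\bar y_j(S)]+[\bar y_j(S)-y_j(x_s)]+v_{s,j}+[y_j(x_s')-\bar y_j(S')]+[\bar y_j(S')-y_j(x_t')].$$

Apply the Cauchy–Schwarz inequality, bound the terms involving $s$ by their sums over all possible $s<t$, and take expectations. Summing over $j$ gives

$$\frac12\|v_t\|^2\le5\sum_{s\le t}\big(e(x_s)+e(x_s')\big)+5\sum_{s<t}\|v_s\|^2\le5\Big(\frac2{63}+\frac1{63}\Big)\|v_t\|^2.$$

The last step uses (9) and the geometric growth of $\|v_s\|^2$. This is impossible because $v_t\ne0$.

Multiplying the two bounds shows that there are at most $N_0$ centers. □

**Theorem 5:** Every cluster system has a $5760$-competitive partitioning for squared loss with $(K+1)^{O(1/\alpha)}$ clusters. The implied constant is absolute.

*Proof:* Apply Lemma 6 to arbitrary rescalings of a finite list of functions. By the minimax theorem, some distribution over partitionings with at most $N_0$ clusters satisfies

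$$Q(y):=\mathbb E\,L_2(y\mid\pi)\le64B_2(y)$$

for every $y$ in the list. These conditions are closed, and the set of distributions is compact. So one distribution satisfies them for all $y$.

The matrix of $Q$ is the identity minus an average of orthogonal projections of rank at most $N_0$. The span $W$ of its eigenvectors with eigenvalue below $1/2$ therefore has dimension at most $d=2N_0$.

Draw $m=\lceil d\ln2d\rceil$ partitionings independently, and apply Lemma 4 to their loss forms on $W$, each divided by $m$. We obtain $m$ partitionings whose average loss $Q'$ satisfies $Q'\le8Q$ on $W$. For $y=y'+y''$ with $y'\in W$ and $y''\perp W$,

$$Q'(y)\le\big(\sqrt{8Q(y')}+\sqrt{2Q(y'')}\big)^2\le10\,Q(y).$$

Finally, $Q'$ is the loss of a soft clustering with at most $mN_0$ members, namely the cluster indicators divided by $m$. Lemma 5 gives the factor $9\cdot10\cdot64=5760$, with a number of clusters polynomial in $N_0$. □

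## 7 Handling Incomplete Basic Partitionings

Suppose that $\pi_i$ divides only a subset $\mathcal X_i\subseteq\mathcal X$ into $K_i$ clusters. The missing labels may follow any pattern. Let

$$p(x)=\sum_{i:\,x\in\mathcal X_i}w_i,\qquad p=\max_xp(x),\qquad\bar K=\sum_iw_iK_i.$$

**Corollary 1:** Theorems 1, 4 and 5, and the implication from (a) to (b) in Theorem 3, hold for incomplete ensembles with $K$ replaced by $\bar K/p+1$, using the cluster system constructed below. The benchmark may be taken to be

$$\min_\theta\ \frac1{\alpha p}\sum_S\theta_SL(y;S).$$

Here $S$ ranges over the observed clusters, $0\le\theta_S\le w_i$ for $S\in\pi_i$, and $\sum_{S\ni x}\theta_S\ge\alpha p$ for every $x$. Such a $\theta$ exists exactly when $\min_xp(x)\ge\alpha p$.

*Proof:* Give each cluster of $\pi_i$ the weight $w_i/p$. Add the sets $\{x:p(x)/p<u\}$ for $u\in(0,1]$, weighting each distinct set by the length of the interval of $u$ that produces it. These sets cover $x$ with weight $1-p(x)/p$, and their total weight is at most one. The result is a cluster system with $K\le\bar K/p+1$. For any $\theta$ in the statement, $\theta/p$ is an $\alpha$-cover of this system. □

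*Remark 6.* The observation rate $p$ changes the base of the size bound and leaves its exponent unchanged. If every object is observed at the same rate, it is enough that an $\alpha$-fraction of the clusters containing each object be good.

## 8 Concluding Remarks

We have shown that one consensus, built from labels alone, can match the purity of the best $\alpha$-fraction of an arbitrary ensemble within a constant factor, for every truth at once. The optimal exponent of $K$ in its number of clusters is $1/\alpha$, and the penalized entropy objective comes arbitrarily close to it. On two-class truths, this objective serves every label-symmetric utility for which such a guarantee is possible. For squared loss, the same exponent is attainable in polynomial time.

Three questions remain open. We do not know whether a constant factor for the entropy loss can be attained in polynomial time with this many clusters. We also do not know whether the factor $\ln n$ is needed for that loss. Finally, our algorithm has not been tested experimentally, and its running-time bound is far from the near-linear cost of ordinary KCC. It would be useful to know whether the same guarantee is possible at that speed.
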